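\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Proof of Identifiability for LASSO-Regularized\\ Two-Layer ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Li, Wang, and Ding asserts that $\ell_1$ minimization stably recovers a sparse two-layer ReLU network from a number of Gaussian samples that is logarithmic in the input dimension. We give a short proof with a smaller sample size, and we make a necessary correction to the statement. For $r$ neurons with coherence at most $r^{-\omega}$, the theorem holds as published when $\omega\ge1$. It is false for every $\omega<1$, because negating a group of neurons may leave the network function unchanged. For all $\omega>0$, we prove the published error bound up to such negations, and we give an explicit condition that rules them out. The proof has two ingredients. An elementary lemma about one stochastic matrix matches the estimated neurons to the true ones, and a count of sign patterns compares the empirical and population errors at all scales at once.
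\end{abstract}

\section{Introduction}

Suppose that the function $f^\star$ in a regression model $y_i=f^\star(x_i)+\xi_i$, $i=1,\ldots,n$, involves only a few of its $p$ input variables. If $f^\star$ is linear, $\ell_1$ regularization~\cite{Tib} can recover it even when $n$ is far smaller than $p$, and short proofs of this fact are available~\cite{CRT}. If $f^\star$ is a neural network, one must also decide which estimated neuron corresponds to which true neuron, and control an error that is nonlinear in the parameters.

Several lines of work address the recovery of two-layer ReLU networks. Under Gaussian inputs, the Hermite expansion turns the problem into one of tensor decomposition~\cite{GLM}. This approach was extended to neurons with biases in~\cite{ATV}, where it was also shown that neurons are in general identifiable only up to sign; see~\cite{Ram} for a classification of such symmetries. Stability of tensor decompositions was established for bounded decompositions in~\cite{BCV} and for pairs of nearly orthogonal ones in~\cite{AY}. Recovery guarantees have also been obtained for weight decay~\cite{WHCP} and for iterative hard thresholding~\cite{FP}.

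The closest work is that of Li, Wang, and Ding~\cite{LWD}, who considered networks with $r$ neurons and $s$ nonzero weights. Their main theorem states that a LASSO-type estimator finds the parameters, up to a permutation, with an error proportional to the noise level $\sigma$, once $n\gtrsim s^3r^{13}\log^4(p/\delta)$ and $\sigma\lesssim1/r$. We know of no proof other than the one given there. It combines a local linearization, a parameter net, successive projections of sixth-order tensors, and a restricted isometry argument, and it treats nonzero biases in outline.

We ask two questions. First, exactly what holds under the hypotheses of~\cite{LWD}? Second, how little is needed to prove it? The answer to the first is that the published statement overlooks the sign ambiguity and is otherwise correct. Indeed, $n\gtrsim s^3r^4\log(2pr/\delta)$ and $\sigma\lesssim 1$ suffice for recovery up to signs. For the second, our proof uses linear algebra, four Hermite tensors, and two textbook deviation inequalities. It relies on no result of~\cite{LWD} and on no theorem about tensor decompositions.

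Section~\ref{sec:main} states the results and sketches the argument, and Section~\ref{sec:con} concludes. The Appendix contains the complete proof.

\section{Main result}\label{sec:main}

\subsection{Notation}

For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of the entries, $\|\cdot\|_\F$ is the Frobenius norm (also used for tensors), and $\|\cdot\|_\op$ is the operator norm. The matrix $W_\cT$ agrees with $W$ on the index set $\cT$ and vanishes elsewhere. The standard basis of $\R^r$ is $e_1,\ldots,e_r$, and $[r]=\{1,\ldots,r\}$. We put $\bar x=(x,1)$ and $\relu(v)=\max\{v,0\}$. For a function $g$ and $x\sim\mathcal N(0,I_p)$, let
\[
\|g\|_{L^q}=(\E|g(x)|^q)^{1/q},\qquad \|g\|_n^2=\frac1n\sum_{i=1}^n g(x_i)^2 .
\]
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive factors that depend only on the constants $B$ and $\omega$ of Assumption~\ref{ass}.

\subsection{Formulation}

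A network is specified by $a\in\{1,-1\}^r$, $W=[w_1,\ldots,w_r]\in\R^{p\times r}$, and $b\in\R^r$. With $\theta_j=(w_j,b_j)$, it computes
\[
f(x)=\sum_{j=1}^r a_j\,\relu(\theta_j^\top\bar x).
\]
Stars mark the true network. The matrix $W^\star$ has at most $s$ nonzero entries, and we may take $s\le pr$. We observe $y_i=f^\star(x_i)+\xi_i$, where the $x_i\sim\mathcal N(0,I_p)$ are independent and the errors are arbitrary subject to $\frac1n\sum_i\xi_i^2\le\sigma^2$. The estimator $(\widehat W,\widehat a,\widehat b)$ of~\cite{LWD} is any solution of
\begin{equation}\label{eq:lasso}
\min_{W,a,b}\|W\|_1\quad\text{subject to}\quad\frac1n\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2\le\sigma^2 .
\end{equation}
The true network is feasible, so $\|\widehat W\|_1\le\|W^\star\|_1$.

\subsection{Main result}

We work under Assumption~1 of~\cite{LWD}. Note that it forces $r\le s$.

\begin{assumption}\label{ass}
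There are constants $B\ge1$ and $\omega>0$ such that, for all $j$ and all $k\ne j$,
\[
1\le\|w_j^\star\|_2\le B,\qquad |b_j^\star|\le B,\qquad
\frac{|\langle w_j^\star,w_k^\star\rangle|}{\|w_j^\star\|_2\|w_k^\star\|_2}\le r^{-\omega}.
\]
\end{assumption}

For $J\subseteq[r]$, the \emph{reflected network} $(W^J,a^\star,b^J)$ has neurons $\theta_j^J=-\theta_j^\star$ for $j\in J$ and $\theta_j^J=\theta_j^\star$ otherwise. It also satisfies Assumption~\ref{ass}, with the same support and the same $\ell_1$ norm. Since $\relu(v)-\relu(-v)=v$, its function $f^J$ obeys
\begin{equation}\label{eq:reflect}
f^\star(x)-f^J(x)=\Bigl(\sum_{j\in J}a_j^\star\theta_j^\star\Bigr)^{\!\top}\bar x .
\end{equation}
The $L^2$ distance from $f^\star$ to its nearest reflection is therefore
\[
\gamma=\min_{\emptyset\ne J\subseteq[r]}\Bigl\|\sum_{j\in J}a_j^\star\theta_j^\star\Bigr\|_2 .
\]

\begin{proposition}\label{prop}
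If Assumption~\ref{ass} holds with $\omega\ge1$, then $\gamma\ge1$. For each $\omega\in(0,1)$, some network satisfies Assumption~\ref{ass} with $B=1$ and has $\gamma=0$.
\end{proposition}

\begin{proof}
Let $\omega\ge1$ and $|J|=k\ge1$. By Gershgorin's theorem, the Gram matrix of the vectors $w_j^\star/\|w_j^\star\|_2$, $j\in J$, has no eigenvalue below $1-(k-1)/r$. Hence $\|\sum_{j\in J}a_j^\star w_j^\star\|_2^2\ge k(r-k+1)/r\ge1$.

If $\omega<1$, choose $r\ge3$ with $r-1\ge r^\omega$. Let $a_j^\star=1$ and $b_j^\star=0$, and let the $w_j^\star$ be the vertices of a regular simplex on the unit sphere of $\R^{r-1}\subseteq\R^p$. Their inner products are $-1/(r-1)$ and their sum is zero.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. There are $c_1,c_2,c_3>0$, depending only on $B$ and $\omega$, with the following property. If $\delta\in(0,1)$,
\begin{equation}\label{eq:n}
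n\ge c_2\,s^3r^4\log\frac{2pr}{\delta},
\end{equation}
and $\sigma<c_3\gamma/\sqrt r$, then with probability at least $1-\delta$ every solution of~\eqref{eq:lasso} satisfies, for some permutation matrix $\Pi$,
\begin{equation}\label{eq:concl}
\widehat a=\Pi a^\star\quad\text{and}\quad
\|\widehat W-W^\star\Pi^\top\|_\F+\|\widehat b-\Pi b^\star\|_2\le c_1\sigma .
\end{equation}
\end{theorem}

\begin{remark}[Relation to the published statement]
Theorem~2 of~\cite{LWD}, which contains their Theorem~1, asserts~\eqref{eq:concl} when $n>c_2s^3r^{13}\log^4(p/\delta)$ and $\sigma<c_3/r$. The first condition implies~\eqref{eq:n} after a change of constant, leaving aside the degenerate case $p=1$, $\delta>1/2$. The second implies ours whenever $\gamma\ge r^{-1/2}$. In particular, by Proposition~\ref{prop}, the published theorem holds in full for $\omega\ge1$.

For $\omega<1$ it is false. Take $\sigma=0$ and the simplex network of Proposition~\ref{prop}. The weights $W^\star$ and $-W^\star$ generate identical data and have no column in common, so no estimator satisfies~\eqref{eq:concl} for both. The smallest example consists of three unit vectors at angles of $120^\circ$, with $\omega=\log_32$. The step that fails is in~\cite[Appendix~B-C]{LWD}, where $\|w_j-w_j^\star\|_2$ is bounded through even tensor powers, which do not distinguish $w_j$ from $-w_j$. Theorem~\ref{thm:elab} below shows that reflections are the only obstruction.
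\end{remark}

Reflections do not affect variable selection, so that application needs no condition on $\gamma$. Let $\mathcal S^\star$ be the set of indices of the nonzero rows of $W^\star$.

\begin{corollary}[Variable selection]\label{cor}
Let Assumption~\ref{ass} and~\eqref{eq:n} hold, and let $\sigma\le c_4$, where $c_4>0$ depends only on $B$ and $\omega$. Suppose that every nonzero row of $W^\star$ has Euclidean norm greater than $2c_1\sigma$. Then, with probability at least $1-\delta$, the rows of $\widehat W$ with norm greater than $c_1\sigma$ are exactly those in $\mathcal S^\star$.
\end{corollary}

\subsection{Elaboration on the main result}

Both statements follow from the next theorem, which holds for every $\omega>0$ and adds no hypothesis to those of~\cite{LWD}.

\begin{theorem}\label{thm:elab}
Let Assumption~\ref{ass} hold. There are $c_1,c_2,c_4>0$, depending only on $B$ and $\omega$, such that under~\eqref{eq:n} the following holds with probability at least $1-\delta$. Every feasible point of~\eqref{eq:lasso} with $\|W\|_1\le\|W^\star\|_1$ satisfies $\|f-f^\star\|_{L^2}\le4\sigma$. If $\sigma\le c_4$, then after relabeling its neurons we have $a=a^\star$ and, for some $J\subseteq[r]$,
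\begin{equation}\label{eq:elab}
\|W-W^J\|_\F+\|b-b^J\|_2\le c_1\sigma,\qquad
\Bigl\|\sum_{j\in J}a_j^\star\theta_j^\star\Bigr\|_2\le c_1\sqrt r\,\sigma .
\end{equation}
\end{theorem}

To obtain Theorem~\ref{thm:main}, take $c_3=\min\{c_4/(2B),1/c_1\}$. Since $\gamma\le\|\theta_1^\star\|_2\le2B$, the noise condition gives $\sigma\le c_4$. It also gives $c_1\sqrt r\sigma<\gamma$, so $J=\emptyset$. Corollary~\ref{cor} follows from the first bound in~\eqref{eq:elab}, because permuting and negating columns preserves the norm of each row.

\begin{remark}[Sketch proof of Theorem~\ref{thm:elab}]
The first step bounds the parameter error by $\|f-f^\star\|_{L^2}$. As in~\cite{LWD}, we take tensor powers to make the true directions nearly orthogonal. We then change coordinates so that they become $e_1,\ldots,e_r$. The squared coordinates of the estimated directions form a stochastic matrix, and one matrix identity shows that it is close to a permutation. This matches all neurons simultaneously, with no separate treatment of positive and negative neurons or of zero and nonzero biases.

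The second step shows that $\|f-f^\star\|_{L^2}\le2\|f-f^\star\|_n$. Again as in~\cite{LWD}, we delete small weights to obtain a sparse network. We then apply a Vapnik--Chervonenkis inequality to the level sets of its error. The number of level sets on a sample is bounded regardless of the size of the error or of the biases. Thus no linearization near the truth, no parameter net, and no a priori bound on $\widehat b$ is required.
\end{remark}

\section{Concluding Remarks}\label{sec:con}

We have given a short proof that the LASSO-type estimator recovers a sparse two-layer ReLU network up to permutations and reflections, and up to permutations alone when $\sigma\lesssim\gamma/\sqrt r$. Two questions remain. First, we have not tried to optimize the factor $s^3r^4$, and the linear case suggests that a linear dependence on $s$ may be possible. Second, the matching argument inverts a square matrix, so a fitted network wider than the true one would need another idea.

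\appendices

\section{Analysis: proof of Theorem~\ref{thm:elab}}

We use two lemmas, proved in Appendices~\ref{app:pop} and~\ref{app:emp}.

\begin{lemma}\label{lem:pop}
Under Assumption~\ref{ass}, there are $c_0,C_0>0$, depending only on $B$ and $\omega$, with the following property. If a network satisfies $\|f-f^\star\|_{L^2}\le c_0$, then after relabeling its neurons we have $a=a^\star$ and, for some $J\subseteq[r]$,
\[
\Bigl(\sum_{j=1}^r\|\theta_j-\theta_j^J\|_2^2\Bigr)^{1/2}\le C_0\|f-f^\star\|_{L^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:emp}
There is an absolute constant $C_1$ with the following property. Let $S\ge r$ be an integer, let $n\ge C_1S^2\log(2p/\delta)$, and put $\eta=C_1S\log(2npr/\delta)/n$. With probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\frac1n\sum_{i=1}^n(v^\top x_i)^2\le\|v\|_2^2+\frac{\|v\|_1^2}{S}
\end{equation}
for all $v\in\R^p$, and
\begin{equation}\label{eq:lower}
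\|f-f^\star\|_n^2\ge\tfrac12\|f-f^\star\|_{L^2}^2-\sqrt\eta\,\|f-f^\star\|_{L^4}^2
\end{equation}
for all networks whose matrix $W$ has at most $2S$ nonzero entries.
\end{lemma}

Consider a feasible network with $\|W\|_1\le\|W^\star\|_1$, and put $g=f-f^\star$ and $\eps=\|g\|_{L^2}$. The triangle inequality gives $\|g\|_n\le2\sigma$. We will repeatedly use that $\relu$ is $1$-Lipschitz, and that an affine function $\ell(x)=\theta^\top\bar x$ has $\|\ell\|_{L^2}=\|\theta\|_2$ and $\|\ell\|_{L^4}\le2\|\theta\|_2$. In particular, for every affine $\ell$,
\begin{equation}\label{eq:affine}
\|g\|_{L^4}\le\|g-\ell\|_{L^4}+2\|\ell\|_{L^2}\le3\|g-\ell\|_{L^4}+2\eps .
\end{equation}

\emph{Step 1: two deterministic bounds.} We claim that there is a set $\cT$ of at most $s$ entries such that
\begin{equation}\label{eq:K}
\|W_{\cT^c}\|_1\le K\eps\quad\text{and}\quad\|g\|_{L^4}\le K\eps,
\end{equation}
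where $K=C_2\sqrt{sr}$ and $C_2\ge1$ depends only on $B$ and $\omega$.

If $\eps>c_0$, take $\cT=\emptyset$. Then $\|W\|_1\le\|W^\star\|_1\le B\sqrt{sr}\lesssim\sqrt{sr}\,\eps$. Also
\[
\|g-g(0)\|_{L^4}\le2\sum_j\bigl(\|w_j\|_2+\|w_j^\star\|_2\bigr)\le4\|W^\star\|_1,
\]
so~\eqref{eq:affine} with the constant $\ell=g(0)$ gives the second bound.

If $\eps\le c_0$, relabel the neurons as in Lemma~\ref{lem:pop}, and let $\cT$ be the support of $W^\star$. The usual cone argument~\cite{CRT} gives
\[
\|W_{\cT^c}\|_1\le\|W^J\|_1-\|W_\cT\|_1\le\|(W^J-W)_\cT\|_1\le C_0\sqrt s\,\eps .
\]
Moreover,
\begin{equation}\label{eq:fJ}
\|f-f^J\|_{L^4}\le2\sum_j\|\theta_j-\theta_j^J\|_2\le2C_0\sqrt r\,\eps .
\end{equation}
The function $\ell=f^J-f^\star$ is affine by~\eqref{eq:reflect}, and $g-\ell=f-f^J$. So~\eqref{eq:affine} again gives the second bound.

\emph{Step 2: deleting small weights.} Let $S=\lceil400rK^2\rceil$, so that $s\le S\lesssim sr^2$. Write $n=s^3r^4y$. Since $s\le pr$, the number $\eta$ of Lemma~\ref{lem:emp} satisfies
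\[
\eta K^4\lesssim\frac{\log(2npr/\delta)}{y}\le\frac{8\log(2pr/\delta)+\log y}{y}.
\]
For large $c_2$, condition~\eqref{eq:n} therefore gives $\eta K^4\le10^{-4}$, as well as $n\ge C_1S^2\log(2p/\delta)$. From now on we work on the event of Lemma~\ref{lem:emp}, which does not depend on the network under consideration.

Let $V=[v_1,\ldots,v_r]$ consist of those entries of $W_{\cT^c}$ whose magnitude is at most $K\eps/S$. By~\eqref{eq:K}, the matrix $W-V$ has at most $s+S\le2S$ nonzero entries, and
\[
\|V\|_1\le K\eps,\qquad\|V\|_\F^2\le K^2\eps^2/S .
\]
Let $\tilde f$ be the network $(W-V,a,b)$, and let $\tilde g=\tilde f-f^\star$. Pointwise, $|g-\tilde g|\le\sum_j|v_j^\top x|$. Using~\eqref{eq:upper} for the empirical norm, we get
\begin{equation}\label{eq:tail}
\|g-\tilde g\|_{L^4}\le2\sqrt r\,\|V\|_\F\le\frac{\eps}{10},\qquad
\|g-\tilde g\|_n^2\le r\Bigl(\|V\|_\F^2+\frac{\|V\|_1^2}{S}\Bigr)\le\frac{\eps^2}{100}.
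\end{equation}

\emph{Step 3: conclusion.} By~\eqref{eq:K} and~\eqref{eq:tail}, we have $\|\tilde g\|_{L^2}\ge0.9\eps$ and $\|\tilde g\|_{L^4}\le2K\eps$. Applying~\eqref{eq:lower} to $\tilde f$ yields
\[
\|\tilde g\|_n^2\ge\bigl(0.405-4\sqrt\eta K^2\bigr)\eps^2\ge0.36\,\eps^2 .
\]
Hence $2\sigma\ge\|g\|_n\ge0.6\eps-0.1\eps$, that is, $\eps\le4\sigma$.

If $\sigma\le c_4:=c_0/4$, Lemma~\ref{lem:pop} gives $a=a^\star$ and the first bound in~\eqref{eq:elab}. The second follows from~\eqref{eq:reflect} and~\eqref{eq:fJ}:
\[
\Bigl\|\sum_{j\in J}a_j^\star\theta_j^\star\Bigr\|_2=\|f^\star-f^J\|_{L^2}\le(1+2C_0\sqrt r)\,\eps .
\]
The theorem holds with $c_1=4+8C_0$. \qed

\section{Proof of Lemma~\ref{lem:pop} (population bound)}\label{app:pop}

Put $\eps=\|f-f^\star\|_{L^2}$, $m=\lceil2/\omega\rceil$, and $\mathcal K=\{3m,\ldots,3m+3\}$.

\subsection{Hermite tensors}

The formulas of this subsection, and the use of consecutive orders to recover a bias, come from~\cite{ATV}. We include their derivation. For a Lipschitz function $h$, let $H_k(h)$ be the tensor of $k$th derivatives of $y\mapsto\E h(x+y)$ at $y=0$. Differentiating the Gaussian density shows that the entry with multi-index $\alpha$, which occurs $k!/\alpha!$ times, is $\E[h(x)\mathrm{He}_\alpha(x)]$. The Hermite polynomials $\mathrm{He}_\alpha/\sqrt{\alpha!}$ are orthonormal, so Bessel's inequality gives
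\begin{equation}\label{eq:bessel}
\|H_k(h)\|_\F^2\le k!\,\|h\|_{L^2}^2 .
\end{equation}

Consider a neuron $h(x)=a\,\relu(\theta^\top\bar x)$ with $w\ne0$, and write $\theta=\rho\,(u,t)$ with $\rho=\|w\|_2$. Then $\E h(x+y)=a\rho\,\psi(u^\top y+t)$, where $\psi(v)=\E\,\relu(\zeta+v)$ with $\zeta\sim\mathcal N(0,1)$. The second derivative of $\psi$ is the standard normal density $\varphi$. Thus, for $k\ge2$,
\begin{equation}\label{eq:beta}
H_k(h)=\beta_k\,u^{\otimes k},\qquad\beta_k=a\rho\,\varphi^{(k-2)}(t).
\end{equation}
If $w=0$, we set $\beta_k=0$ and let $u$ be any unit vector. Repeated differentiation of $\varphi'(t)=-t\varphi(t)$ gives
\begin{equation}\label{eq:rec}
\beta_{k+1}+t\beta_k+(k-2)\beta_{k-1}=0,\qquad k\ge3 .
\end{equation}
When $w\ne0$, two consecutive $\beta_k$ cannot both vanish, since~\eqref{eq:rec} would then force $\beta_2=0$. The true neurons range over the compact set $1\le\rho\le B$, $|t|\le B$. Hence, for all $j$,
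\begin{equation}\label{eq:size}
\max\bigl\{|\beta^\star_{j,3m+1}|,|\beta^\star_{j,3m+2}|\bigr\}\gtrsim1,\qquad
\max_{k\in\mathcal K}|\beta^\star_{j,k}|\lesssim1 .
\end{equation}

\subsection{Matching the neurons}

For $l\ge m$, the Gram matrix of the unit vectors $(u_j^\star)^{\otimes l}$ has off-diagonal entries of magnitude at most $r^{-2}$. By Gershgorin's theorem, its eigenvalues lie in $[3/4,5/4]$. Let $A$ be the pseudoinverse of the matrix with columns $(u_j^\star)^{\otimes m}$. Then $A(u_j^\star)^{\otimes m}=e_j$ and $\|A\|_\op^2\le4/3$.

Write $Au_j^{\otimes m}=\sqrt{\lambda_j}\,q_j$, where $\lambda_j\ge0$ and $q_j\in\R^r$ is a unit vector. Define the concatenated vectors
\[
z_j=\bigl(\lambda_j\beta_{j,k}\,u_j^{\otimes(k-2m)}\bigr)_{k\in\mathcal K},\qquad
z_j^\star=\bigl(\beta_{j,k}^\star\,(u_j^\star)^{\otimes(k-2m)}\bigr)_{k\in\mathcal K}.
\]
For each $k\in\mathcal K$, apply $A$ to the first $m$ indices of $H_k(f-f^\star)$, and again to the next $m$. By~\eqref{eq:bessel} and~\eqref{eq:beta},
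\[
\Bigl\|\sum_jq_j\otimes q_j\otimes z_j-\sum_je_j\otimes e_j\otimes z_j^\star\Bigr\|_\F\lesssim\eps .
\]
Since $k-2m\ge m$, the Gram bound and~\eqref{eq:size} give, for all $\alpha\in\R^r$,
\[
\Bigl\|\sum_j\alpha_jz_j^\star\Bigr\|_2^2\asymp\sum_{k\in\mathcal K}\sum_j(\alpha_j\beta_{j,k}^\star)^2\asymp\|\alpha\|_2^2 .
\]
If $c_0$ is small, Lemma~\ref{lem:tensor} in Appendix~\ref{app:tech} therefore applies to a constant multiple of these vectors, with $\kappa\lesssim1$. After relabeling,
\begin{equation}\label{eq:match}
\sum_j\|z_j-z_j^\star\|_2^2\lesssim\eps^2 .
\end{equation}

\subsection{Recovering one neuron}

Fix $j$, drop it from the notation, and put $d=\|z-z^\star\|_2$. By~\eqref{eq:match}, it suffices to prove that $a=a^\star$ and $\min_\pm\|\theta\pm\theta^\star\|_2\lesssim d$. By decreasing $c_0$, we may assume that $d$ is below any given constant depending on $B$ and $\omega$. In particular $z\ne0$, so $w\ne0$. Replacing $\theta$ by $-\theta$ leaves $\lambda$ unchanged and multiplies both $\beta_k$ and $u^{\otimes(k-2m)}$ by $(-1)^k$. It thus leaves $z$ unchanged, and we may assume $\langle u,u^\star\rangle\ge0$.

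By~\eqref{eq:size}, choose $l\in\{3m+1,3m+2\}$ with $|\beta_l^\star|\gtrsim1$. The tensor $\beta_l^\star(u^\star)^{\otimes(l-2m)}$ is within distance $d$ of the line spanned by $u^{\otimes(l-2m)}$. Therefore
\[
\tfrac12\|u-u^\star\|_2^2=1-\langle u,u^\star\rangle\le1-\langle u,u^\star\rangle^{2(l-2m)}\le(d/\beta_l^\star)^2 .
\]
It follows that $\|u^{\otimes i}-(u^\star)^{\otimes i}\|_\F\le i\|u-u^\star\|_2\lesssim d$ for $i\le m+3$. The case $i=m$ gives $|\lambda-1|\lesssim d$. Comparing the blocks of $z$ and $z^\star$ gives $|\lambda\beta_k-\beta_k^\star|\lesssim d$. Hence $|\beta_k-\beta_k^\star|\lesssim d$ for all $k\in\mathcal K$.

Finally, \eqref{eq:rec} and~\eqref{eq:beta} express the remaining parameters as
\[
t=-\frac{\beta_{l+1}+(l-2)\beta_{l-1}}{\beta_l},\qquad
a\rho=\frac{\beta_l}{\varphi^{(l-2)}(t)},
\]
and likewise for the true neuron. For the true neuron, the numerators are bounded and the denominators are bounded away from zero, since $|\varphi^{(l-2)}(t^\star)|\ge|\beta_l^\star|/B$. The first formula gives $|t-t^\star|\lesssim d$. As $\varphi^{(l-2)}$ is Lipschitz, the second then gives $|a\rho-a^\star\rho^\star|\lesssim d$. Because $\rho^\star\ge1$ and $d$ is small, $a=a^\star$. Thus $\theta=\rho\,(u,t)$ satisfies $\|\theta-\theta^\star\|_2\lesssim d$. \qed

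\section{Proof of Lemma~\ref{lem:emp} (empirical bounds)}\label{app:emp}

\subsection{Proof of~\eqref{eq:upper}}

Let $D=\frac1n\sum_ix_ix_i^\top-I_p$. Each entry of $D$ is an average of $n$ independent centered variables whose subexponential norms are bounded by an absolute constant. Bernstein's inequality~\cite[Section~2.8]{Ver} gives $\Prob(|D_{kl}|>t)\le2e^{-cnt^2}$ for $0<t\le1$, with $c>0$ absolute. By a union bound, for large $C_1$ all entries satisfy $|D_{kl}|\le1/S$ with probability at least $1-\delta/2$. In that case $v^\top Dv\le\|v\|_1^2/S$ for all $v$.

\subsection{Proof of~\eqref{eq:lower}}

Bounding an empirical norm from below through level sets is the idea of the small-ball method, applied to sparse linear models in~\cite{LM}. We use it with the relative Vapnik--Chervonenkis inequality, integrated over levels as in~\cite{Vap}. The inequality reads as follows~\cite{AST}. Let $\Prob_n$ be the empirical measure of $n$ independent samples from $\Prob$. If a class of sets cuts out at most $G$ subsets from any $2n$ points, then with probability at least $1-4Ge^{-n\eta}$ all its members $U$ satisfy
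\begin{equation}\label{eq:vc}
\Prob_n(U)\ge\Prob(U)-2\sqrt{\eta\,\Prob(U)},\qquad\text{and hence}\qquad
\Prob_n(U)\ge\tfrac12\Prob(U)-2\eta .
\end{equation}
We apply this to the sets $\{x:|g(x)|>t\}$, where $t\ge0$, $g=f-f^\star$, and $f$ has at most $2S$ nonzero weights. This family is semialgebraic, so the usual measurability conditions hold.

We bound $G$ one layer at a time, as in~\cite{BMM}. By the standard cell count for hyperplane arrangements, $N$ affine functions of $k$ variables have at most $(N+1)^k$ patterns of positive and nonpositive values. Fix $a$ and a set of at most $2S$ positions containing the support of $W$; at most $2^r(pr)^{2S}$ choices cover all cases. The weights, the biases, and $t$ then make up at most $2S+r+1\le4S$ variables. On $2n$ given points, the active neurons are determined by the signs of $2nr$ linear functions of these variables. Once those signs are fixed, the $4n$ quantities $\pm g(x_i)-t$ are affine in the variables. Consequently,
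\[
G\le2^r(pr)^{2S}(2nr+1)^{4S}(4n+1)^{4S},
\]
and $4Ge^{-n\eta}\le\delta/2$ when $C_1$ is large.

We may assume $g\ne0$. Integrate~\eqref{eq:vc} for $U=\{g^2>\tau\}$ over $0\le\tau\le M$, and use $\min\{v,M\}\ge v-v^2/(4M)$. This gives
\[
\|g\|_n^2\ge\tfrac12\E\min\{g^2,M\}-2\eta M
\ge\tfrac12\|g\|_{L^2}^2-\frac{\|g\|_{L^4}^4}{8M}-2\eta M .
\]
The choice $M=\|g\|_{L^4}^2/(4\sqrt\eta)$ yields~\eqref{eq:lower}. \qed

\section{Technical lemma}\label{app:tech}

The following is a stable version of the uniqueness theorem of Jennrich and Harshman~\cite{Har}. Its constants do not depend on $r$, and it assumes nothing about the size or conditioning of the competing decomposition (compare~\cite{BCV,AY}). The idea of locating neurons as rank-one matrices in a perturbed matrix space appears in~\cite{FVD}.

\begin{lemma}\label{lem:tensor}
Let $q_1,\ldots,q_r\in\R^r$ be unit vectors, and let $Z,Z^\star\in\R^{r\times N}$ have rows $z_j,z_j^\star$. Suppose that $Z^\star$ has $r$ singular values in $[1,\kappa]$, and that
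\[
\Bigl\|\sum_{j=1}^rq_j\otimes q_j\otimes z_j-\sum_{j=1}^re_j\otimes e_j\otimes z_j^\star\Bigr\|_\F\le\nu\le\frac1{10}.
\]
Then $\|Z-Z^\star\|_\F\le3\kappa\nu$ after relabeling the pairs $(q_j,z_j)$.
\end{lemma}

\begin{proof}
Let the $j$th column of $P$ list the diagonal entries of $q_jq_j^\top$, and let the $j$th column of $Q$ list its $r(r-1)$ off-diagonal entries. The columns of $P$ are probability vectors, and the hypothesis reads
\[
\|PZ-Z^\star\|_\F^2+\|QZ\|_\F^2\le\nu^2 .
\]
Thus $PZ$ has a right inverse $R$ with $\|R\|_\op\le1/(1-\nu)\le2$. Since $P$ is square, it is invertible and $ZRP=I$. This gives the key identity
\begin{equation}\label{eq:key}
Q=EP,\qquad\text{where }E=QZR\text{ satisfies }\|E\|_\F\le2\nu .
\end{equation}

We first show that no two columns of $P$ attain their maxima in the same row. Suppose that columns $j\ne k$ both do so in row $i$. Divide $q_j$ and $q_k$ by their $i$th coordinates to obtain $v,v'\in[-1,1]^r$ with $v_i=v_i'=1$. The matrix $vv^\top-v'v'^\top$ equals $\sum_l\alpha_lq_lq_l^\top$ for some $\alpha\ne0$. Its diagonal is $P\alpha=(v_l^2-v_l'^2)_l$. Its $i$th row is $v-v'$, which vanishes on the diagonal. Hence, by~\eqref{eq:key},
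\[
\|P\alpha\|_2\le2\|v-v'\|_2\le2\|Q\alpha\|_2\le4\nu\|P\alpha\|_2 .
\]
This forces $P\alpha=0$, contradicting the invertibility of $P$.

We may therefore relabel so that each column of $P$ has its maximum on the diagonal. Let $\tau=\sum_j(1-P_{jj})$, which is the sum of the off-diagonal entries of $P$. The column sums of $P$ equal $1$ and its row sums are at most $1+\tau$, so $\|P\|_\op^2\le1+\tau$. Using $\sum_iP_{ij}^2\le P_{jj}$, then $\|q_jq_j^\top\|_\F=1$, and then~\eqref{eq:key}, we get
\[
\tau\le r-\|P\|_\F^2=\|Q\|_\F^2\le4\nu^2(1+\tau).
\]
So $\tau\le5\nu^2$, and $\|P-I\|_\F\le\|P-I\|_1=2\tau\le\nu$. Finally,
\[
(1-\nu)\|Z-Z^\star\|_\F\le\|P(Z-Z^\star)\|_\F
\le\|PZ-Z^\star\|_\F+\|(I-P)Z^\star\|_\F\le(1+\kappa)\nu ,
\]
which proves the lemma.
\end{proof}

\end{document}
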